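\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Deals}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\Exc}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Perfectly secure data aggregation\\ via exact hashing and decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cards are dealt at random to $m\geq 3$ agents, who must all learn the deal with certainty from public announcements. Their protocol is \emph{perfectly $k$-safe} if it leaves unchanged an eavesdropper's joint probabilities for the owners of any $k$ cards. Fern\'andez-Duque constructed perfectly $1$-safe protocols for decks of prime power size in which one agent holds most of the cards and the eavesdropper holds none.

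We treat arbitrary hand sizes, allowing the agents to randomize with non-uniform probabilities. For an explicit function $\lambda$ of the hand sizes, we prove that $k\leq\lambda$ is necessary and that $k+z\leq 10^{-8}\lambda$ is sufficient, where $z$ is the number of cards held by the eavesdropper. For $z=0$ this determines the best $k$ up to an absolute constant factor and rounding. If every agent has at least $a$ cards then $\lambda\geq a/\ln m$, and this is the right order for equal hands. We also show that uniform choices suffice for perfect $1$-safety when $z=0$, each agent holds at least a fixed fraction of the deck, and the deck has $q+1$ cards for a large prime power $q$.
\end{abstract}

\section{Introduction}

Suppose that a body of confidential data has been split among several agents, who now need to reassemble it over a channel that an eavesdropper, Eve, can read. If Eve has unlimited computing power, the agents' only advantage over her is that their shares are correlated. They cannot use this advantage to hide everything, but they may hope to hide every small part of the data completely. We ask how large these parts can be.

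We use the card model of Fern\'andez-Duque and Goranko \cite{sadi}. There are $m$ agents holding $n$ cards in total, and Eve holds the remaining $z\geq 0$ cards of the deck. A protocol is \emph{informative} if it always ends with every agent knowing the deal. It is \emph{perfectly $k$-safe} if it tells Eve nothing, even probabilistically, about the owners of any $k$ cards. Write $a$ for the size of the smallest of the agents' hands and $s_r$ for the total size of the $r$ smallest, and set
\begin{equation}\label{EqLambda}
\kappa=\min_{1\leq r<m}\ \frac{s_r}{r}\ln\frac{en}{s_r},
\qquad\qquad
\lambda=\frac{\kappa}{\ln(n/a)}.
\end{equation}
Our main result, Theorem \ref{TheoMain}, is that an informative, perfectly $k$-safe protocol exists whenever $k+z\leq 10^{-8}\lambda$, and that for $m\geq 3$ none exists if $k>\lambda$. For example, when $z=0$ and $m\geq 3$ agents hold $a$ cards each, perfect safety becomes possible when $a$ is of order $\ln m$. Beyond that point the best $k$ is of order $a/\ln m$.

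\subsection{Comparison with earlier results}

The case of two agents is the generalized Russian cards problem; see \cite{albert,rajsbaum}. Announcements which do not bias any card were studied by Atkinson, van Ditmarsch and Roehling \cite{atkinson}. Swanson and Stinson \cite{ss1,ss2} defined perfect $k$-security and obtained it from combinatorial designs, and an approximate version appears in \cite{landerreche}. For more agents, the protocols of \cite{sadi} cover large, sufficiently balanced hands, but they only prevent Eve from being certain of a card's owner.

The closest earlier result is the shifted projection protocol of Fern\'andez-Duque \cite{shifted}. To our knowledge it remains the only general construction with perfect safety for $m\geq 3$. It achieves $k=1$ when $z=0$ and $n=q^{d+1}$ for a prime power $q\geq m$, provided that one agent holds exactly $n-n/q$ cards and each of the others more than $n/q^2$. That paper closes by asking for more general hand sizes, for $k>1$, and for protocols in which Eve holds cards. Theorem \ref{TheoMain} provides all three together. On the hand sizes of \cite{shifted} it gives $k$ proportional to $a$ once $a$ exceeds an absolute constant; it does not recover the small cases.

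One difference between the models should be noted. As in \cite{ss1,landerreche}, our agents may choose among announcements with arbitrary probabilities, whereas in \cite{shifted} they choose uniformly. Our main construction uses this freedom. We therefore also prove, in Theorem \ref{TheoEquit}, that the dominant hand can be dispensed with in the narrower model of \cite{shifted}. That theorem has $k=1$ and $z=0$, and it covers balanced hands on large decks with $q+1$ cards.

Our proofs draw on several known ideas. Pooling correlated data by announcing random hash values is the method of Csisz\'ar and Narayan \cite{cn}, and Tyagi, Narayan and Gupta \cite{tng} showed that such announcements can be almost independent of a prescribed function of the data. These results concern many independent samples and tolerate small errors and leaks. Exact versions of \cite{cn} are known for sources with linear structure \cite{nn,chan}. Our upper bound is a zero-error relative of the converse bounds for secret keys in \cite{fw,cn,tw}. Messages exactly independent of each data item are studied, for a single speaker, in \cite{rrg}, and the correction of almost $k$-wise uniform distributions to exact ones in \cite{al}. We also use the deletion method of R\"odl and Ruci\'nski \cite{rr,jr}. The work in this paper lies in removing both the error and the leak, in every execution, when each speaker sees only her own hand.

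\subsection{Layout of the paper}

Section \ref{SecExample} explains the ideas informally. Sections \ref{SecFormal} and \ref{SecPerfect} give the definitions, and Section \ref{SecPrelim} proves two probabilistic lemmas. The protocol is constructed in Section \ref{SecProt} and shown to be safe and informative in Section \ref{SecSafe}. Section \ref{SecUpper} proves the upper bound. Section \ref{SecBalanced} turns to balanced hands and uniform choices.

\section{A motivating example}\label{SecExample}

\subsection{Seven cards}

Let Alice hold three cards, and Bob and Cath two each. Alice opens with the classical Fano plane announcement (see \cite{albert}). She labels the cards by $\mathbb Z_7$, uniformly at random subject to her hand being a translate of $\{1,2,4\}$. This does not tell Bob her hand. If he holds $\{0,3\}$, for instance, she could hold $\{1,2,4\}$ or $\{1,5,6\}$.

Now Bob and Cath each announce the circular distance between their two cards. Up to translation, the possibilities are as follows.
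\[
\begin{array}{l|cccccc}
\text{Bob}&\{0,3\}&\{5,6\}&\{0,5\}&\{3,6\}&\{0,6\}&\{3,5\}\\
\text{Cath}&\{5,6\}&\{0,3\}&\{3,6\}&\{0,5\}&\{3,5\}&\{0,6\}\\
\hline
\text{distances}&3,1&1,3&2,3&3,2&1,2&2,1
\end{array}
\]
The last row has no repetitions, so just the seven translates of one deal remain. Each agent recognizes the right translate from her own hand. For Eve the seven are equally likely, and any given card belongs to Alice in three of them, to Bob in two and to Cath in two. Her probabilities for that card have not moved.

\subsection{Generalizing to larger decks}

In the example each agent published a partial description of her hand, a \emph{hash value}, and only the combination of these values identified the deal. In general we use random hash functions. They work up to small errors, which we remove in two ways.

First, a random hash value is only approximately independent of the owners of $k$ cards. We let the speaker occasionally announce a wrong value, with probabilities chosen to cancel the dependence exactly.

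Second, some ambiguity survives the hashing. Most of the probability lies on a public \emph{table} of deals, no two of which share a hand, but other deals remain possible. An agent whose hand is missing from the table therefore announces that hand outright. An agent whose hand is in the table announces a missing hand too, as a \emph{decoy}. Her choice of decoy is slightly biased so as to cancel the information carried by the truthful announcements. After $m$ rounds of this, with a few deals struck from the table between rounds, no ambiguity is left.

\section{Formalizing the problem}\label{SecFormal}

We write $[m]=\{1,\dots,m\}$ and assume $m\geq 2$ throughout. Note that $m$ counts all the communicating agents, whose number is $m+1$ in \cite{shifted}.

\begin{definition}[Deals]
A \emph{distribution type} is a vector $\tau=(\tau_1,\dots,\tau_m)$ of positive integers. We put $n=\sum_j\tau_j$, $a=\min_j\tau_j$ and $n_S=\sum_{j\in S}\tau_j$ for $S\subseteq[m]$. Given $z\geq0$ and a deck $\Omega$ of $n+z$ cards, a \emph{deal} is a tuple $H=(H_1,\dots,H_m)$ of disjoint subsets of $\Omega$ with $|H_j|=\tau_j$. The remaining cards form Eve's hand $H_0$. The set of deals is $\Deals$.
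\end{definition}

Let $\X_j$ be the set of $\tau_j$-subsets of $\Omega$. We regard the sets $\X_1,\dots,\X_m$ as disjoint, and by a \emph{hand} we mean an element of one of them. Thus a hand carries the name of its holder, and a deal may be treated as a set of $m$ hands.

\begin{definition}[Protocols]
In a \emph{protocol} the agents speak in cyclic order for a fixed number of turns, each time announcing a token from a finite set. The sequence of tokens announced so far is the \emph{run}. For each incomplete run, with $j$ the next speaker, the protocol specifies a probability distribution $W(\cdot\mid h)$ on tokens for every $h\in\X_j$.

The protocol is \emph{equitative} if, at each run, these distributions are uniform on sets of tokens whose size does not depend on $h$.
\end{definition}

The deal is chosen uniformly from $\Deals$. The \emph{state} after a run of positive probability is the conditional distribution $\mu$ of the deal given that run, and the deals in its support are \emph{possible}. If agent $j$ now announces $y$, the state becomes
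\begin{equation}\label{EqBayes}
\mu'(H)=\frac{\mu(H)\,W(y\mid H_j)}{\sum_{H'}\mu(H')\,W(y\mid H'_j)}.
\end{equation}
In particular, the set of possible deals can only shrink. A \emph{final} state is the state after a complete run. When describing protocols we ignore situations of probability zero.

\begin{definition}[Informativity]
A \emph{table} is a set of deals no two of which share a hand. A hand is \emph{listed} in a table if it belongs to one of its deals. A protocol is \emph{informative} if the possible deals of every final state form a table.
\end{definition}

So in an informative protocol, the complete run and the hand of any one agent determine the deal. The table condition is part of the definition of a diffusion in \cite{sadi}.

\section{Perfect safety}\label{SecPerfect}

\begin{definition}[Perfect $k$-safety]
A protocol is \emph{perfectly $k$-safe} if, for every set $C$ of at most $k$ cards, the complete run and the tuple of owners of the cards in $C$ are conditionally independent given $H_0$.
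\end{definition}

For $z=0$ and $k=1$ this is the perfect safety of \cite{shifted}. For $m=2$ it is the perfect $k$-security of \cite{ss1}, applied to the whole run.

We will obtain safety from linear conditions on states. Let $V_t$ be the space of real functions on $\Deals$ spanned by the indicators of events that prescribe the owners of at most $t$ cards, with Eve counted as a possible owner. It contains the constants, and the product of two of its elements lies in $V_{2t}$. A state is \emph{$t$-uniform} if it gives each function in $V_t$ the same expectation as the uniform distribution does.

\begin{lemma}\label{LemUniform}
If all final states of a protocol are $(k+z)$-uniform, then it is perfectly $k$-safe.
\end{lemma}

\begin{proof}
An event that prescribes $H_0$ and the owners of at most $k$ cards has its indicator in $V_{k+z}$. Such events are therefore independent of the complete run, and the conditional independence follows.
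\end{proof}

We write $\langle\varphi,\psi\rangle$ for the average of $\varphi\psi$ over $\Deals$, and $\|\varphi\|^2=\langle\varphi,\varphi\rangle$.

\begin{lemma}\label{LemSup}
Every $\varphi\in V_t$ satisfies $\|\varphi\|_\infty^2\leq(\dim V_t)\|\varphi\|^2$.
\end{lemma}

\begin{proof}
Let $(\varphi_i)$ be an orthonormal basis of $V_t$. The function $\sum_i\varphi_i^2$ does not depend on the choice of basis. Permutations of the deck preserve $V_t$ and its inner product and act transitively on $\Deals$, so this function is constant. Its average is $\dim V_t$, and the claim follows by Cauchy--Schwarz.
\end{proof}

\section{Probabilistic preliminaries}\label{SecPrelim}

The first lemma is a form of the R\"odl--Ruci\'nski deletion lemma \cite{rr,jr}. We include its short proof.

\begin{lemma}\label{LemDelete}
Let $I$ be a random subset of a finite set, with elements included independently. Let $(A_\alpha)$ be a finite indexed family of sets of size at most $s$, and call $\alpha$ \emph{present} if $A_\alpha\subseteq I$. Suppose that the expected number of present indices is at most $\theta/2$, where $\theta>0$, and let $K$ be a positive integer. With probability at least $1-2^{-K}$, there is a set $B$ of size at most $sK$ such that fewer than $\theta$ present indices satisfy $A_\alpha\cap B=\varnothing$.
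\end{lemma}

\begin{proof}
Count the sequences $\alpha_1,\dots,\alpha_K$ of present indices with $A_{\alpha_i}\cap A_{\alpha_l}=\varnothing$ for $i\neq l$. By independence, the expected count is at most $(\theta/2)^K$. If no $B$ exists, then each term can be chosen in at least $\theta$ ways given the earlier ones, so the count is at least $\theta^K$. Apply Markov's inequality.
\end{proof}

The second lemma adjusts a random hash function so that it satisfies given linear equations exactly. We use two standard facts.
\begin{itemize}
\item Auerbach's lemma \cite{woj}: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. The use of such bases to locate heavy coordinates is familiar from $\ell_1$ sampling \cite{ddhkm}.
\item Bernstein's inequality \cite{blm}: a sum of independent centred variables, each of absolute value at most $b$ and with total variance at most $v$, exceeds $u$ in absolute value with probability at most $2\exp\bigl(-u^2/(2v+2bu/3)\bigr)$.
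\end{itemize}

\begin{lemma}[Exact hashing]\label{LemExact}
Let $U$ be a space of real functions on a finite set $\X$. Let $d,R,K$ be positive integers with $\dim U\leq d$, and let $0<\eta\leq 1$. There is a set $\Exc\subseteq\X$ with $|\Exc|\leq 4Kd^3R/\eta^2$ for which the following holds. If $F\colon\X\to[R]$ is uniformly random, then with probability at least $1-2dRe^{-K}$ there are probability distributions $W(\cdot\mid x)$ on $[R]$, for $x\in\X$, such that
\begin{enumerate}
\item[(i)] $\sum_xW(y\mid x)f(x)=\frac1R\sum_xf(x)$ for all $f\in U$ and $y\in[R]$;
\item[(ii)] whenever $y\neq F(x)$, we have $W(y\mid x)\leq 2\eta/R$ if $x\notin\Exc$, and $W(y\mid x)\leq 2/R$ if $x\in\Exc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $U$ the norm $\sum_x|f(x)|$ and take an Auerbach basis $(f_i)$. Extending its coordinate functionals by the Hahn--Banach theorem, we obtain functions $g_i\colon\X\to[-1,1]$ such that $\sum_xg_i(x)f_l(x)$ is $1$ for $i=l$ and $0$ otherwise.

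Put $b=\eta^2/(4Kd^2R)$, and let $\Exc$ consist of those $x$ with $|f_i(x)|>b$ for some $i$. Then $|\Exc|\leq d/b$, as required. Set $W_0(y\mid x)=1/R$ for $x\in\Exc$ and $W_0(y\mid x)=\one[F(x)=y]$ otherwise, and consider the errors
\[\epsilon_{y,i}=\sum_x\Bigl(W_0(y\mid x)-\frac1R\Bigr)f_i(x).\]
The summands are independent, centred and bounded by $b$. Their total variance is at most $\frac1R\sum_{x\notin\Exc}f_i(x)^2\leq b/R$. For $u=\eta/(dR)\leq 1/R$, Bernstein's inequality gives
\[\prob(|\epsilon_{y,i}|>u)\leq 2\exp\bigl(-u^2R/(4b)\bigr)=2e^{-K}.\]
Hence, with the stated probability, all errors are at most $u$ in absolute value. In that case define
\[W(y\mid x)=(1-\eta)\Bigl(W_0(y\mid x)-\sum_i\epsilon_{y,i}\,g_i(x)\Bigr)+\frac\eta R.\]
The sum over $i$ has absolute value at most $\eta/R$, which gives $W\geq0$ and (ii). Since $\sum_y\epsilon_{y,i}=0$, we have $\sum_yW(y\mid x)=1$. By the choice of the $g_i$, equation (i) holds for each $f_l$, and so for all $f\in U$.
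\end{proof}

\section{The decoy protocol}\label{SecProt}

Let $\kappa$ and $\lambda$ be given by \eqref{EqLambda}. They depend only on $\tau$.

\begin{definition}[Suitable parameters]
A triple $(\tau,z,k)$ with $k\geq1$ is \emph{suitable} if $k+z\leq 10^{-8}\lambda$.
\end{definition}

This section and the next two prove the following.

\begin{theorem}\label{TheoMain}
Let $\tau$ be a distribution type for $m\geq2$ agents, let Eve hold $z\geq0$ cards, and let $k\geq1$.
\begin{enumerate}
\item If $k+z\leq 10^{-8}\lambda$, then there is an informative and perfectly $k$-safe protocol, not necessarily equitative, in which each agent speaks $m+1$ times.
\item If $m\geq3$ and an informative and perfectly $k$-safe protocol exists, then $k\leq\lambda$.
\end{enumerate}
\end{theorem}

The function $s\mapsto s\ln(en/s)$ increases on $(0,n]$ to the value $n$, and $\ln(ex)\leq3\ln x$ for $x\geq2$. Consequently,
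\begin{equation}\label{EqKappa}
a\leq\kappa\leq 3a\ln\frac na,\qquad
\kappa\leq\frac{2n}m,\qquad
\kappa|S|\leq n_S\ln\frac{en}{n_S}\quad(\varnothing\neq S\subsetneq[m]).
\end{equation}
Until the end of Section \ref{SecSafe} we fix suitable parameters and put
\[t=k+z,\qquad D=\bigl\lceil(6mn/t)^{2t}\bigr\rceil.\]
By \eqref{EqKappa}, $t\leq 3\cdot10^{-8}a\leq n/2$. All our estimates will be in powers of $D$.

\begin{lemma}\label{LemD}
The integer $D$ is at least as large as each of $36m^2n^2$, $\dim V_{2t}$ and $\binom{n+z}z$. Moreover, $e^\kappa\geq D^{700}$.
\end{lemma}

\begin{proof}
The first bound holds because $(6mn/x)^{2x}$ increases for $1\leq x\leq n$. The events that prescribe the owners of exactly $2t$ cards span $V_{2t}$, and $z\leq2t\leq n$. So both $\dim V_{2t}$ and $\binom{n+z}z$ are at most $\binom{2n}{2t}(2m)^{2t}\leq(2emn/t)^{2t}\leq D$. Finally, using $m\leq n/a$, $\ln x\leq\sqrt x$ and $a\leq\kappa$,
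\[\ln D\leq3t\ln\frac{6mn}t\leq6t\ln\frac na+3\sqrt{6at}
\leq\bigl(6\cdot10^{-8}+3\sqrt{18}\cdot10^{-4}\bigr)\kappa\leq\frac\kappa{700}.\qedhere\]
\end{proof}

\subsection{The hash functions}

For $S\subseteq[m]$, the number of deals that agree with a given deal on the hands of the agents in $[m]\setminus S$ is
\[Q_S=\frac{(n_S+z)!}{z!\,\prod_{j\in S}\tau_j!}.\]
Agent $j$ will have $R_j$ hash values. We want many deals to have the same hash values, but few of these to share a hand.

\begin{lemma}\label{LemRates}
There are positive integers $R_1,\dots,R_m$ such that the numbers $E_S=Q_S/\prod_{j\in S}R_j$ and $N=E_{[m]}=|\Deals|/\prod_jR_j$ satisfy
\[N\geq D^{50}\qquad\text{and}\qquad N\sum_{\varnothing\neq S\subsetneq[m]}E_S\leq\frac12.\]
\end{lemma}

\begin{proof}
Put $L=\kappa/6$, $N_0=3D^{50}$ and
\[p_j=\tau_j!\,(N_0/n!)^{\tau_j/n}\,e^{L(1-m\tau_j/n)},\qquad
E'_S=n_S!\prod_{j\in S}\frac{p_j}{\tau_j!}.\]
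Then $E'_{[m]}=N_0$. Let $S$ be nonempty and proper, and put $x=n_S/n$. From $(s/e)^s\leq s!\leq es(s/e)^s$ we obtain
\[E'_S\leq enN_0\exp\bigl(-n_S\ln(1/x)+L(|S|-mx)\bigr).\]
If $x\leq1/2$, then \eqref{EqKappa} gives $n_S\ln(1/x)\geq\kappa|S|/3=2L|S|$, so the exponent is at most $-L|S|$. If $x>1/2$, then $n_S\ln(1/x)\geq\frac n2(1-x)\geq Lm(1-x)$, so the exponent is at most $-L(m-|S|)$. Since $e^{-L}\leq D^{-116}$,
\[\sum_{\varnothing\neq S\subsetneq[m]}E'_S\leq2enN_0\sum_{i\geq1}(me^{-L})^i\leq4emnN_0e^{-L}\leq D^{-65}.\]

In particular $p_j=E'_{\{j\}}\leq1/m$. Take $R_j=\lceil1/p_j\rceil$, so that $1\leq p_jR_j\leq1+1/m$. As $E_S=\binom{n_S+z}zE'_S/\prod_{j\in S}(p_jR_j)$, we have $E'_S/e\leq E_S\leq DE'_S$ for every $S$. Thus $D^{50}\leq N\leq3D^{51}$, and the sum in the statement is at most $D^{-64}$.
\end{proof}

Fix these integers, and for $1\leq j\leq m+1$ put
\[N_j=|\Deals|\Big/\prod_{i<j}R_i=N\prod_{i\geq j}R_i.\]
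Note that $\prod_jR_j\leq|\Deals|\leq\prod_j|\X_j|\leq4^{mn}$. Let $F_j\colon\X_j\to[R_j]$ be independent, uniformly random functions. For $y\in\prod_j[R_j]$, let $I_y=\bigcup_jF_j^{-1}(y_j)$ be the set of hands that match $y$.

\begin{lemma}\label{LemSparse}
With probability at least $3/4$, the following hold for every $y$.
\begin{enumerate}
\item[(a)] For each $j\in[m]$ there is a set $B$ of at most $2mD$ hands such that the set
\[\mathcal A=\{H\in\Deals: H_i\in I_y\setminus B\text{ for all }i<j\}\]
has fewer than $4N_j^2/(NR_j)$ pairs $(H,H')\in\mathcal A\times\mathcal A$ with $H_j=H'_j$.
\item[(b)] There is a set $B$ of at most $2mD$ hands such that the deals contained in $I_y\setminus B$ form a table.
\item[(c)] For each $(h_1,\dots,h_m)\in\prod_j\X_j$ there is a set $B$ of at most $mD$ hands with the following property. If $\varnothing\neq S\subsetneq[m]$, and $H$ is a deal with $H_j\in I_y$ for $j\in S$ and $H_j=h_j$ for $j\in[m]\setminus S$, then $H_j\in B$ for some $j\in S$.
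\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $y$, hands belong to $I_y$ independently. We apply Lemma \ref{LemDelete} with $K=D$ to each assertion.

For (a), the indices are the pairs of deals with $H_j=H'_j$, and the associated set is $\{H_i,H'_i:i<j\}$. Classify the pairs by the set $S\not\ni j$ of agents whose hands differ. The expected number present is at most
\[N_j\sum_{S\not\ni j}Q_S\prod_{i\in S,\ i<j}R_i^{-1}
\leq N_j\Bigl(\prod_{i>j}R_i\Bigr)\sum_{S\not\ni j}E_S\leq\frac{2N_j^2}{NR_j},\]
where we used $E_\varnothing=1$ and Lemma \ref{LemRates}.

For (b), the indices are the pairs of distinct deals that share a hand, and the set consists of all their hands. The expected number present is at most $N\sum_{\varnothing\neq S\subsetneq[m]}E_S\leq1/2$, so we may take $\theta=1$.

For (c), the indices are the pairs $(S,H)$ with $S$ nonempty and proper and $H_j=h_j$ outside $S$, and the set is $\{H_j:j\in S\}$. Each $S$ admits at most $Q_S$ deals. The expected number present is thus at most $\sum_{\varnothing\neq S\subsetneq[m]}E_S\leq1/2$, and again we take $\theta=1$.

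The total probability of failure is at most $4^{mn}(m+1+4^{mn})2^{-D}<1/4$.
\end{proof}

\subsection{The hashing round}

To make the sets $B$ negligible, we must prevent any single hand from becoming too likely. We enforce this by further linear conditions. By \eqref{EqKappa} and Lemma \ref{LemD},
\[|\X_j|\geq\binom na\geq(n/a)^a\geq e^{\kappa/3}\geq D^7.\]
So each $\X_j$ can be split into $D^7$ classes of size at most $2D^{-7}|\X_j|$. Let $V^+$ be spanned by $V_{2t}$ and the indicators of the events that $H_j$ lies in a given class, for $j\in[m]$. Then $\dim V^+\leq D+mD^7<D^8$.

Call a state \emph{level} if it has the same expectations on $V^+$ as the uniform distribution. A level state $\mu$ is $2t$-uniform and gives each hand probability at most $2D^{-7}$. Therefore
\begin{equation}\label{EqLevel}
\mu(H\text{ has a hand in }B)\leq4mD^{-6}\qquad\text{whenever }|B|\leq2mD.
\end{equation}

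The first $m$ announcements are defined recursively. Suppose that $y_1,\dots,y_{j-1}$ have been announced and that the state is $\mu$. Put
\[Z_j=\{H:F_i(H_i)\neq y_i\text{ for some }i<j\}.\]
Let $U$ be the space of functions on $\X_j$ of the form
\[h\mapsto\sum_{H:\,H_j=h}\mu(H)\varphi(H),\qquad\varphi\in V^++\mathbb R\one_{Z_j}.\]
Agent $j$ announces $y_j\in[R_j]$ using the distributions of Lemma \ref{LemExact} for this $U$, with $F=F_j$, $R=R_j$, $d=D^8$, $K=D$ and $\eta=D^{-6}$. The exceptional set then satisfies $|\Exc|\leq4D^{37}R_j$.

The space $U$ depends only on the run and on $F_1,\dots,F_{j-1}$, so $F_j$ is independent of it. The probability that Lemma \ref{LemExact} fails to supply the distributions at some run is therefore at most
\[\sum_{j=1}^m2D^8e^{-D}\prod_{i\leq j}R_i\leq2m\,4^{mn}D^8e^{-D}<\frac14.\]
We fix functions $F_1,\dots,F_m$ for which it never fails and for which the conclusions of Lemma \ref{LemSparse} hold. These functions, and a choice of all the sets $B$, are a public part of the protocol.

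\begin{prop}\label{PropHash}
Let $\mu^*$ be the state after the announcements $y=(y_1,\dots,y_m)$, and let $T_0$ be the table of Lemma \ref{LemSparse}(b). Then $\mu^*$ is $2t$-uniform, $\mu^*(H)\leq1/N$ for every deal $H$, and $\mu^*(\Deals\setminus T_0)\leq D^{-5}$.
\end{prop}

\begin{proof}
Let $\mu$ and $\mu'$ be the states before and after agent $j$ speaks. Lemma \ref{LemExact}(i) with $\varphi=1$ shows that each token has probability $1/R_j$. Hence $\mu'(H)=R_j\mu(H)W(y_j\mid H_j)$, and (i) says that $\mu$ and $\mu'$ agree on $V^+$ and on $Z_j$. By induction all these states are level. Since $W\leq1$, induction also gives $\mu(H)\leq1/N_j$ and $\mu'(H)\leq1/N_{j+1}$. This proves the first two claims.

By Lemma \ref{LemExact}(ii) and the equality $\mu'(Z_j)=\mu(Z_j)$,
\[\mu'(Z_{j+1})\leq\mu(Z_j)+2D^{-6}+2\mu(H\notin Z_j,\ H_j\in\Exc).\]
Take $B$ and $\mathcal A$ from Lemma \ref{LemSparse}(a). A deal outside $Z_j$ either has a hand in $B$ or lies in $\mathcal A$. The first case is bounded by \eqref{EqLevel}. For the second, Cauchy--Schwarz and $\mu(H)\leq1/N_j$ give
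\begin{align*}
\mu(H\in\mathcal A,\ H_j\in\Exc)^2
&\leq|\Exc|\sum_{h\in\X_j}\mu(H\in\mathcal A,\ H_j=h)^2\\
&\leq4D^{37}R_j\cdot\frac4{NR_j}\leq D^{-12}.
\end{align*}
It follows that $\mu'(Z_{j+1})\leq\mu(Z_j)+10mD^{-6}$. As $Z_1$ is empty, we get $\mu^*(Z_{m+1})\leq10m^2D^{-6}$.

A deal outside $T_0$ lies in $Z_{m+1}$ or has a hand in the set $B$ of Lemma \ref{LemSparse}(b). By \eqref{EqLevel}, $\mu^*(\Deals\setminus T_0)\leq(10m^2+4m)D^{-6}\leq D^{-5}$.
\end{proof}

\subsection{The decoy rounds}

The state $\mu^*$ is $2t$-uniform, although safety needs only $t$-uniformity. We use the surplus to solve the equations for the decoy probabilities. Given a state $\mu$ and a table $T$, call $(\mu,T)$ \emph{stable} if
\[\|\mu-\mu^*\|_1\leq D^{-2}\qquad\text{and}\qquad\mu(\Deals\setminus T)\leq D^{-4},\]
where $\|\mu-\mu^*\|_1=\sum_H|\mu(H)-\mu^*(H)|$.

\begin{lemma}[Decoy announcements]\label{LemDecoy}
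Let $(\mu,T)$ be stable and let $j\in[m]$. Agent $j$ can announce a token $h\in\X_j$ in such a way that every resulting state $\mu'$ has the following properties.
\begin{enumerate}
\item[(i)] $\E_{\mu'}\psi=\E_\mu\psi$ for all $\psi\in V_t$.
\item[(ii)] In every possible deal, $H_j$ is listed in $T$ or equals $h$.
\item[(iii)] $\|\mu'-\mu\|_1\leq6D^{-3}$. The probability of each deal in $T$, and that of the set $\Deals\setminus T$, grow by a factor of at most $1+4D^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O$ be the set of deals in which $H_j$ is not listed, and put $\omega=\mu(O)$. Since $O\cap T=\varnothing$, we have $\omega\leq D^{-4}$. If $\omega=0$, the agent announces a fixed hand and the state does not change. So assume $\omega>0$.

For $H\notin O$, let $\widehat H$ be the unique deal of $T$ with $\widehat H_j=H_j$. Agent $j$ can compute it from her hand. Define a bilinear form on $V_t$ by
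\[\beta(\varphi,\psi)=\sum_{H\notin O}\mu(H)\,\varphi(\widehat H)\,\psi(H).\]
We have $\widehat H=H$ on $T$, and $\E_{\mu^*}[\varphi\psi]=\langle\varphi,\psi\rangle$ because $\varphi\psi\in V_{2t}$. Stability and Lemma \ref{LemSup} now give
\[|\beta(\varphi,\psi)-\langle\varphi,\psi\rangle|
\leq(2D^{-4}+D^{-2})\|\varphi\|_\infty\|\psi\|_\infty\leq\tfrac12\|\varphi\|\|\psi\|.\]
Thus $\beta(\varphi,\varphi)\geq\|\varphi\|^2/2\geq\|\varphi\|_\infty^2/(2D)$, and $\beta$ is nondegenerate.

Let $h$ range over the unlisted hands of agent $j$ that have positive probability, and put $\pi_h=\mu(H_j=h)/\omega$. There is a unique $\varphi_h\in V_t$ such that
\begin{equation}\label{EqDecoy}
\beta(\varphi_h,\psi)=\omega\bigl(\E_\mu[\psi\mid O]-\E_\mu[\psi\mid H_j=h]\bigr)\qquad\text{for all }\psi\in V_t.
\end{equation}
Taking $\psi=\varphi_h$ gives $\|\varphi_h\|_\infty\leq4\omega D\leq4D^{-3}$. The right-hand sides of \eqref{EqDecoy} average to zero with the weights $\pi_h$, so $\sum_h\pi_h\varphi_h=0$.

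The agent acts as follows. If her hand is not listed, she announces it. If it is listed, she announces $h$ with probability
\[\pi_h\bigl(1+\varphi_h(\widehat H)\bigr).\]
These numbers are nonnegative and sum to one. For $\psi\in V_t$, equation \eqref{EqDecoy} yields
\begin{align*}
\sum_H\mu(H)W(h\mid H_j)\psi(H)
&=\pi_h\Bigl(\omega\,\E_\mu[\psi\mid H_j=h]+\E_\mu[\psi\one_{\Deals\setminus O}]+\beta(\varphi_h,\psi)\Bigr)\\
&=\pi_h\,\E_\mu\psi.
\end{align*}
With $\psi=1$ we see that the token $h$ has probability $\pi_h$, and then (i) follows from \eqref{EqBayes}. Property (ii) holds by construction. Finally, $\mu'(H)=\mu(H)(1+\varphi_h(\widehat H))$ for $H\notin O$, while $\mu'(O)=\omega$. This gives both growth bounds, as well as $\|\mu'-\mu\|_1\leq4D^{-3}+2\omega\leq6D^{-3}$.
\end{proof}

\begin{definition}[Decoy protocol]
The agents first perform the hashing round, obtaining $y$ and the table $T_0$. Then, for $i=1,\dots,m$, they perform the following \emph{decoy round}.
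\begin{itemize}
\item Each agent $j$ in turn announces a hand $h_j$ according to Lemma \ref{LemDecoy}, applied to the current state and the table $T_{i-1}$.
\item Let $B$ be the set given by Lemma \ref{LemSparse}(c) for $y$ and $(h_1,\dots,h_m)$. The table $T_i$ consists of the deals of $T_{i-1}$ that have no hand in $B$.
\end{itemize}
\end{definition}

\begin{lemma}\label{LemDefined}
The decoy protocol is well defined.
\end{lemma}

\begin{proof}
The states and tables are determined by the run, so each speaker uses only the run and her own hand. It remains to show, by induction on the turns, that Lemma \ref{LemDecoy} is applied only to stable pairs.

There are at most $m^2$ earlier decoy announcements, and $(1+4D^{-3})^{m^2}\leq2$. By Lemma \ref{LemDecoy}(iii), the current state satisfies $\|\mu-\mu^*\|_1\leq6m^2D^{-3}\leq D^{-2}$. By the same lemma and Proposition \ref{PropHash}, a deal has probability at most $2/N$ for as long as it stays in the table. A hand belongs to at most one deal of a table, so each round removes at most $mD$ deals. The probability outside the current table is therefore at most
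\[2\bigl(D^{-5}+m\cdot mD\cdot2/N\bigr)\leq D^{-4}.\qedhere\]
\end{proof}

\section{Perfect safety and informativity of the decoy protocol}\label{SecSafe}

\begin{lemma}\label{LemSafe}
For suitable parameters, the decoy protocol is perfectly $k$-safe.
\end{lemma}

\begin{proof}
The state after the hashing round is $t$-uniform by Proposition \ref{PropHash}, and it remains so by Lemma \ref{LemDecoy}(i). Since $t=k+z$, Lemma \ref{LemUniform} applies.
\end{proof}

The obstacle to informativity is a possible deal in which some hands are listed and others are not. We show that each round forces such a deal to lose another listed hand.

\begin{lemma}\label{LemInf}
For suitable parameters, the decoy protocol is informative.
\end{lemma}

\begin{proof}
We claim that at the start of decoy round $i$, every possible deal outside $T_{i-1}$ has at least $i$ hands that are not listed in $T_{i-1}$.

For $i=1$, recall that $T_0$ consists of all deals contained in a certain set of hands. A deal whose hands are all listed in $T_0$ therefore belongs to $T_0$.

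Suppose that the claim holds for some $i<m$, and let $H\notin T_i$ be possible after round $i$. If $H\in T_{i-1}$, then it shares no hand with another deal of $T_{i-1}$, so none of its $m$ hands is listed in $T_i$. If $H\notin T_{i-1}$, let $S$ be the set of agents whose hands in $H$ are listed in $T_{i-1}$. The deal $H$ was already possible at the start of round $i$, so $|S|\leq m-i$. We are done if $S$ is empty. Otherwise, $H_j\in I_y$ for $j\in S$, and Lemma \ref{LemDecoy}(ii) gives $H_j=h_j$ for $j\in[m]\setminus S$. By Lemma \ref{LemSparse}(c), some $H_j$ with $j\in S$ belongs to the set $B$ of this round. That hand is not listed in $T_i$, and neither are the hands of the agents outside $S$. This proves the claim.

Now consider the end of round $m$. By the claim, a possible deal outside $T_{m-1}$ has no hand listed in $T_{m-1}$. By Lemma \ref{LemDecoy}(ii), it equals the tuple $(h_1,\dots,h_m)$ announced in that round. So there is at most one such deal, and it shares no hand with any deal of $T_{m-1}$. Hence the possible deals form a table.
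\end{proof}

\section{The limit of perfect safety}\label{SecUpper}

Safety forces every final state to be spread over many deals, and informativity forces these deals to differ in every hand. We show that the two requirements conflict when $k>\lambda$. As in the converse bounds of \cite{tw}, we compare the protocol with its execution on independent inputs.

\begin{lemma}\label{LemUpper}
If $m\geq3$, then every informative and perfectly $k$-safe protocol has $k\leq\lambda$.
\end{lemma}

\begin{proof}
After conditioning on Eve's hand we may assume that $z=0$. The order of speaking will play no role, so we may also assume that $\tau_1\leq\dots\leq\tau_m$.

First, $k\leq a$. Otherwise fix $h\in\X_1$ and a card $c\notin h$. By safety, any final state admits a deal with $H_1=h$ and $c\in H_2$, and another with $H_1=h$ and $c\in H_3$. This contradicts informativity.

In a final state, agent $1$ holds $k$ given cards with probability $\binom ak/\binom nk$. Thus every deal has probability at most $\gamma=(a/n)^k$.

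Fix $1\leq r<m$. Let $\mathcal Y$ be the set of tuples of disjoint hands for the agents $r+1,\dots,m$, and regard $\Deals$ as a subset of
\[\mathcal P=\X_1\times\dots\times\X_r\times\mathcal Y.\]
The protocol can be executed on any $x=(x_1,\dots,x_{r+1})\in\mathcal P$, even if its hands overlap. The probability of a given complete run $\rho$ is then a product
\[w_\rho(x)=u_1(x_1)\cdots u_{r+1}(x_{r+1})\]
of nonnegative factors, obtained by grouping the turns according to the speaker.

Suppose that $M_\rho=\sum_{x\in\Deals}w_\rho(x)$ is positive, and let $T$ be the table of deals possible after $\rho$. We have $w_\rho(x)\leq\gamma M_\rho$ on $T$, and distinct elements of $T$ differ in all $r+1$ coordinates. By H\"older's inequality,
\begin{align*}
\sum_{x\in\mathcal P}w_\rho(x)
&\geq\prod_{i=1}^{r+1}\sum_{x\in T}u_i(x_i)
\geq\Bigl(\sum_{x\in T}w_\rho(x)^{1/(r+1)}\Bigr)^{r+1}\\
&\geq\Bigl(M_\rho\,(\gamma M_\rho)^{-r/(r+1)}\Bigr)^{r+1}=\gamma^{-r}M_\rho.
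\end{align*}
Summing over $\rho$ gives $|\mathcal P|\geq\gamma^{-r}|\Deals|$. On the other hand,
\[\frac{|\mathcal P|}{|\Deals|}=\frac1{s_r!}\prod_{j\leq r}\binom n{\tau_j}\tau_j!\leq\frac{n^{s_r}}{s_r!}\leq\Bigl(\frac{en}{s_r}\Bigr)^{s_r}.\]
Therefore $rk\ln(n/a)\leq s_r\ln(en/s_r)$ for every $r<m$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoMain}]
The decoy protocol has one hashing round and $m$ decoy rounds, so the first part follows from Lemmas \ref{LemDefined}, \ref{LemSafe} and \ref{LemInf}. The second part is Lemma \ref{LemUpper}.
\end{proof}

\section{Balanced distribution types}\label{SecBalanced}

\subsection{Consequences of the main theorem}

\begin{corollary}\label{CorMain}
Let $m\geq3$ and $k\geq1$. An informative and perfectly $k$-safe protocol exists for every distribution type with
\[a\geq10^8(k+z)\ln m.\]
If all the agents hold exactly $a$ cards and $a<\frac23k\ln m$, then no such protocol exists.
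\end{corollary}

\begin{proof}
Since $s_r\geq ra$, we have $\kappa\geq a\ln\frac{en}{ma}$. Using $n/a\geq m$ and $\ln m\geq1$,
\[\lambda\geq a\Bigl(1-\frac{\ln m-1}{\ln(n/a)}\Bigr)\geq\frac a{\ln m}.\]
For equal hands, $n/a=m$ and $\kappa=a\ln\frac{em}{m-1}\leq\frac32a$. Both claims now follow from Theorem \ref{TheoMain}.
\end{proof}

The factor $\ln m$ disappears for the distribution types of \cite{shifted}. There $s_r\leq n/q$ for all $r<m$, and $a>n/q^2$. Hence $\kappa\geq a\ln(eq)$ and $\lambda\geq a/2$, so any $k$ and $z$ with $k+z\leq10^{-8}a/2$ can be achieved, however many agents there are. For two agents we have $\lambda\geq a$. So the generalized Russian cards problem has a perfectly $k$-safe solution in six announcements whenever $k+z\leq10^{-8}a$.

\subsection{An equitative protocol}

We now restrict the agents to equitative protocols, as in \cite{shifted}. By \eqref{EqBayes}, every state of such a protocol is uniform on its possible deals.

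We borrow from \cite{shifted} the idea that the first agent's hand encodes a secret transformation, which the others apply to their hands before announcing them. With balanced hands, the others can only narrow this transformation down to a short list. We add an exchange that resolves the lists safely.

\begin{theorem}\label{TheoEquit}
For every $0<\alpha\leq1/2$ there is $n_0$ with the following property. Suppose that $z=0$, that $n=q+1\geq n_0$ for a prime power $q$, and that every agent holds at least $\alpha n$ cards. Then there is an equitative, informative and perfectly $1$-safe protocol in which each agent speaks twice.
\end{theorem}

\begin{proof}
Let $G=\mathrm{PGL}_2(q)$ act on the projective line $P=\mathbb F_q\cup\{\infty\}$. It has order $q^3-q$, and a non-identity element fixes at most two points, even over $\mathbb F_{q^2}$.

The stabilizer of $\infty$ acts sharply transitively on $\mathbb F_{q^2}\setminus\mathbb F_q$. So the stabilizer in $G$ of a point of $\mathbb F_{q^2}\setminus\mathbb F_q$ has order $q+1$ and meets the stabilizer of $\infty$ trivially. It therefore acts sharply transitively on $P$. Conjugate points have the same stabilizer. We thus obtain $q(q-1)/2$ sharply transitive subgroups, the Singer subgroups, and any two of them meet trivially.

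\medskip\noindent\emph{A hand with short lists.}
Choose $r$ with $(1-\alpha/2)^r\leq\alpha/4$. We claim that for large $n$ there is $A\subseteq P$ of size $\tau_1$ such that
\[\mathcal C(B)=\{g\in G:gA\cap B=\varnothing\}\]
has fewer than $r$ elements for every $B\subseteq P$ with $|B|\geq\alpha n$.

Let $A'$ contain each point independently with probability $\alpha/2$. Given distinct $g_1,\dots,g_r\in G$, let $Y$ count the points outside $\bigcup_ig_iA'$. The points $g_1^{-1}x,\dots,g_r^{-1}x$ are distinct for all but at most $r^2$ values of $x$. Hence $\E Y\leq\alpha n/4+r^2\leq\alpha n/2$ for large $n$. Adding or removing one point of $A'$ changes $Y$ by at most $r$, so the bounded differences inequality \cite{blm} gives $\prob(Y\geq\E Y+u)\leq\exp(-2u^2/(nr^2))$. In particular,
\[\prob(Y\geq\alpha n)\leq\exp\bigl(-\alpha^2n/(2r^2)\bigr).\]
There are at most $n^{3r}$ tuples $(g_i)$. With probability tending to one, then, $Y<\alpha n$ for all of them, and also $|A'|\leq\alpha n$. Any set $A\supseteq A'$ of size $\tau_1$ satisfies the claim.

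Fix such an $A$, and let $\Sigma$ be its setwise stabilizer in $G$.

\medskip\noindent\emph{The protocol.}
\begin{enumerate}
\item Agent $1$ announces a bijection $\Omega\to P$, chosen uniformly among those that send her hand to a set of the form $gA$ with $g\in G$. We identify $\Omega$ with $P$ by this bijection.
\item Each agent $j\geq2$ announces $\Delta_j=\{g^{-1}g':g,g'\in\mathcal C(H_j)\}$.
\item Let $\Gamma$ be the first Singer subgroup, in a fixed order, that contains no non-identity element of any $\Delta_j$. Agent $1$ chooses $g$ uniformly subject to $gA=H_1$, and announces the coset $g\Gamma$.
\item Each agent $j\geq2$ recovers $g$ as the only element of $g\Gamma\cap\mathcal C(H_j)$, and announces $g^{-1}H_j$.
\end{enumerate}
The sets $\Delta_j$ have fewer than $mr^2\leq r^2/\alpha$ elements in total, so $\Gamma$ exists for large $n$. In step 4, $g$ lies in the intersection because $H_1\cap H_j=\varnothing$. Any $g'$ in the intersection satisfies $g^{-1}g'\in\Gamma\cap\Delta_j$, so $g'=g$.

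Also $g\Sigma\subseteq\mathcal C(H_2)$, which gives $\Sigma\subseteq\Delta_2$ and $\Sigma\cap\Gamma=\{1\}$. The choices in step 3 therefore produce exactly $|\Sigma|$ different tokens. The number of choices in step 1 does not depend on the hand, and the other steps are deterministic. So the protocol is equitative.

\medskip\noindent\emph{The final states.}
Put $H^\circ=g^{-1}H$. This deal is determined by the run, since $H^\circ_1=A$ and its other hands are announced in step 4. Every possible deal is thus of the form $xH^\circ$ with $x\in g\Gamma$. Conversely, each such deal can produce the same run. Indeed, the identity $\mathcal C(xB)=x\,\mathcal C(B)$ shows that it gives the same sets $\Delta_j$. Agent $1$ may then choose $x$ in step 3, after which the others announce $H^\circ_j$.

The run and any one hand determine $x$. For agent $1$ this holds because $\Sigma\cap\Gamma=\{1\}$, and for the others by step 4. Hence the protocol is informative, and the final state is uniform on these $n$ distinct deals. For any card $c$, the point $x^{-1}c$ runs once through $P$ as $x$ runs through $g\Gamma$. So agent $j$ holds $c$ with probability $\tau_j/n$, as she did initially.
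\end{proof}

By Dirichlet's theorem, $ma-1$ is prime for infinitely many $a$. For each number of agents, Theorem \ref{TheoEquit} therefore applies to infinitely many distribution types with equal hands.

\section{Concluding remarks}

For three or more agents and an eavesdropper without cards, the largest $k$ for which perfect $k$-safety is compatible with informativity lies between $\lfloor10^{-8}\lambda\rfloor$ and $\lambda$. We have not tried to optimize the constant. The decoy protocol is an existence result: its hash functions are chosen at random, and its probabilities are computed from sums over all deals. An efficient construction would be of interest.

Two further questions remain. Our upper bound does not involve $z$, and we have not determined how many cards Eve can be allowed to hold. Nor do we know whether equitative protocols can reach $k$ of order $\lambda$. Their states are uniform on their supports, so the linear equations that we solved with real weights would need solutions with weights $0$ and $1$, as in the existence problem for combinatorial designs.

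\begin{thebibliography}{99}

\bibitem{albert}
M.~H. Albert, R.~E.~L. Aldred, M.~D. Atkinson, H.~P. van Ditmarsch and C.~C. Handley.
Safe communication for card players by combinatorial designs for two-step protocols.
\emph{Australasian Journal of Combinatorics} 33 (2005), 33--46.

\bibitem{al}
N.~Alon and S.~Lovett.
Almost $k$-wise vs.\ $k$-wise independent permutations, and uniformity for general group actions.
\emph{Theory of Computing} 9 (2013), 559--577.

\bibitem{atkinson}
M.~D. Atkinson, H.~P. van Ditmarsch and S.~Roehling.
Avoiding bias in cards cryptography.
\emph{Australasian Journal of Combinatorics} 44 (2009), 3--17.

\bibitem{blm}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{chan}
C.~Chan, N.~Kashyap, P.~K. Vippathalla and Q.~Zhou.
One-shot perfect secret key agreement for finite linear sources. arXiv:1901.05817.

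\bibitem{cn}
I.~Csisz\'ar and P.~Narayan.
Secrecy capacities for multiple terminals.
\emph{IEEE Transactions on Information Theory} 50 (2004), 3047--3061.

\bibitem{ddhkm}
A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar and M.~W. Mahoney.
Sampling algorithms and coresets for $\ell_p$ regression.
\emph{SIAM Journal on Computing} 38 (2009), 2060--2078.

\bibitem{shifted}
D.~Fern\'andez-Duque.
Perfectly secure data aggregation via shifted projections. arXiv:1505.02824.

\bibitem{sadi}
D.~Fern\'andez-Duque and V.~Goranko.
Secure aggregation of distributed information: How a team of agents can safely share secrets in front of a spy. arXiv:1407.7582.

\bibitem{fw}
M.~J. Fischer and R.~N. Wright.
Bounds on secret key exchange using a random deal of cards.
\emph{Journal of Cryptology} 9 (1996), 71--99.

\bibitem{jr}
S.~Janson and A.~Ruci\'nski.
The deletion method for upper tail estimates.
\emph{Combinatorica} 24 (2004), 615--640.

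\bibitem{landerreche}
E.~Landerreche and D.~Fern\'andez-Duque.
A case study in almost-perfect security for unconditionally secure communication. arXiv:1506.04188.

\bibitem{nn}
S.~Nitinawarat and P.~Narayan.
Perfect omniscience, perfect secrecy and Steiner tree packing. arXiv:1008.1079.

\bibitem{rajsbaum}
S.~Rajsbaum.
A distributed computing perspective of unconditionally secure information transmission in Russian cards problems. arXiv:2009.13644.

\bibitem{rrg}
B.~Rassouli, F.~E. Rosas and D.~G\"und\"uz.
Data disclosure under perfect sample privacy. arXiv:1904.01711.

\bibitem{rr}
V.~R\"odl and A.~Ruci\'nski.
Threshold functions for Ramsey properties.
\emph{Journal of the American Mathematical Society} 8 (1995), 917--942.

\bibitem{ss1}
C.~M. Swanson and D.~R. Stinson.
Combinatorial solutions providing improved security for the generalized Russian cards problem. arXiv:1207.1336.

\bibitem{ss2}
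C.~M. Swanson and D.~R. Stinson.
Additional constructions to solve the generalized Russian cards problem using combinatorial designs.
\emph{Electronic Journal of Combinatorics} 21(3) (2014), P3.29.

\bibitem{tng}
H.~Tyagi, P.~Narayan and P.~Gupta.
When is a function securely computable? arXiv:1007.2945.

\bibitem{tw}
H.~Tyagi and S.~Watanabe.
Converses for secret key agreement and secure computing. arXiv:1404.5715.

\bibitem{woj}
P.~Wojtaszczyk.
\emph{Banach Spaces for Analysts}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
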